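# Averaging Predictions in Constant Step Size SGD: A Short Proof with Cubic Test Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic gradient descent with a constant step-size $\gamma$ keeps fluctuating around the optimal parameter. For generalized linear models, Babichev and Bach (2018) averaged the predictions along this trajectory. Their main theorem states that the limiting excess risk is of order $\gamma^2$ for well-specified data, and of order $\gamma$, with either sign, in general. We give a short self-contained proof. It uses one fourth-moment bound and one identity for cubic polynomials, applied twice. We also determine exactly when the $\gamma^2$ coefficient is strictly positive, and give examples of both signs. A small change to the moment bound extends the result to logistic regression with bounded features.

## 1 INTRODUCTION

Large probabilistic models are commonly fitted by stochastic gradient descent (SGD), and a constant step-size is the easiest schedule to use. The iterates then form a Markov chain that does not settle at the optimum. Averaging them removes the fluctuations, but it leaves a bias unless the objective is quadratic (Bach and Moulines, 2013; Dieuleveut et al., 2020).

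Babichev and Bach (2018) proposed to average the *predictions* of a generalized linear model rather than its *parameters*. Their Proposition 1 expands the resulting risk for small $\gamma$, and shows that this average can beat every linear model. It builds on the expansions of the stationary distribution due to Dieuleveut et al. (2020), which contain most of the difficulty.

Our aim is to prove the proposition directly from the SGD recursion. The idea is that, up to a constant and a fourth-order error, any smooth function equals $\nabla u^\top\nabla F$, where $F$ is the objective and $u$ is a *cubic polynomial*. Stationarity gives the mean of $\nabla u^\top\nabla F$ in one line, because the Taylor expansion of a cubic terminates.

This note makes three contributions:

- In Section 4 we state the theorem with explicit constants. Its complete proof is Appendix A.
- In Section 5 we give examples, within the assumptions, of both signs of the first-order constant. We also show that the word "positive" in the well-specified statement needs a non-degeneracy condition, which we identify exactly.
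- In Appendix B we remove global strong convexity, an assumption that excludes logistic regression.

## 2 CONSTANT STEP SIZE SGD FOR CONDITIONAL EXPONENTIAL FAMILIES

Let $(x_n,y_n)_{n\ge1}$ be i.i.d. copies of $(x,y)$, and let $\Phi=\Phi(x)\in\mathbb R^d$ be a feature vector. The model has density $q(y|x,\theta)=\exp\big(y\,\Phi^\top\theta-a(\Phi^\top\theta)\big)$ with respect to a base measure that is not a point mass. The log-partition function $a$ is finite on $\mathbb R$, so it is infinitely differentiable and $a''>0$. With
$$f_n(\theta)=a\big(\Phi(x_n)^\top\theta\big)-y_n\Phi(x_n)^\top\theta,\qquad F=\mathbb E f_n,$$
the algorithm is $\theta_n=\theta_{n-1}-\gamma\nabla f_n(\theta_{n-1})$.

**Assumptions.** We keep only the following part of the assumptions of Dieuleveut et al. (2020).

- **(A1)** $F$ is $m$-strongly convex for some $m>0$, with minimizer $\theta_*$.
- **(A2)** Almost surely, $\nabla f_n$ is $L$-Lipschitz. Since $f_n$ is convex, this is their $L$-co-coercivity condition.
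- **(A3)** $\mathbb E\|\nabla f_n(\theta_*)\|^4<\infty$.

Condition (A2) says that $a''(\Phi^\top\theta)\|\Phi\|^2\le L$ for all $\theta$. Taking $\theta=0$ shows that $\Phi$ is bounded. Moving $\theta$ along one nonzero value of $\Phi$ shows that $a''$ is bounded.

**Notation.** Write $\delta=\theta-\theta_*$, $\eta_*=\Phi^\top\theta_*$ and $\mu_*=a'(\eta_*)$. The stochastic gradient is $g=(a'(\Phi^\top\theta)-y)\Phi$. Its value $g_*=(\mu_*-y)\Phi$ at $\theta_*$ has mean zero, and
$$\|g\|\le\|g_*\|+L\|\delta\|.\tag{1}$$
Since $g-g_*=(a'(\Phi^\top\theta)-\mu_*)\Phi$ and $\Phi$ is bounded, we may differentiate under the expectation. Thus $\nabla F=\mathbb E g$ and $S=\mathbb E gg^\top$ are infinitely differentiable in $\theta$. By Eq. (1), they grow at most linearly and quadratically, respectively.

**Averaging predictions.** Let $\pi_\gamma$ be any stationary distribution of the chain; Lemma 1 shows that one exists for small $\gamma$. The symbol $\mathbb E$ averages over the observation only, while $\mathbb E_\pi$ averages over $\theta\sim\pi_\gamma$ and an independent observation. The risk of a prediction function $\mu$ is
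$$\mathcal G(\mu)=\mathbb E\big[a(\eta(x))-y\,\eta(x)\big],\qquad \eta=(a')^{-1}\circ\mu.$$
The averaged prediction, and its excess risk over the best linear model, are
$$\bar{\bar\mu}_\gamma(x)=\int a'\big(\Phi(x)^\top\theta\big)\,d\pi_\gamma(\theta),\qquad \bar{\bar A}(\gamma)=\mathcal G(\bar{\bar\mu}_\gamma)-\mathcal G(\mu_*).$$

## 3 WARM-UP: ONE DIMENSION

This section illustrates the method and is not used in the proof. Take $d=1$, with $F'=\lambda\delta+\beta\delta^2+O(\delta^3)$. Suppose we know that $\mathbb E_\pi\delta^4=O(\gamma^2)$, and we want $\mathbb E_\pi\delta^2$ up to $O(\gamma^2)$.

The usual computation compares $\mathbb E_\pi\delta^2$ before and after one step. It produces the third moment $\mathbb E_\pi\delta^3$, for which the fourth-moment bound gives only $O(\gamma^{3/2})$. Instead, take
$$u(\delta)=\frac{\delta^2}{2\lambda}-\frac{\beta\delta^3}{3\lambda^2},\qquad\text{so that}\qquad u'F'=\delta^2+O(\delta^4).$$
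Comparing $\mathbb E_\pi u$ before and after one step gives
$$\mathbb E_\pi\delta^2=\frac\gamma2\,\mathbb E_\pi[u''S]+O(\gamma^2),$$
and the third moment never appears. It remains to know $\mathbb E_\pi[u''S]$ up to $O(\gamma)$, and the same argument applied to $u''S$ provides this.

## 4 FINITE-DIMENSIONAL MODELS

### 4.1 EARLIER WORK

Two routes to stationary expansions are known. Both appear in Dieuleveut et al. (2020), whose 2017 preprint is the version used by Babichev and Bach.

**Moment equations.** The first route derives coupled equations for the moment tensors of $\pi_\gamma$. Sheshukova et al. (2024) follow it under sixth moments and obtain a remainder $O(\gamma^{3/2})$, whereas the theorem requires $O(\gamma^2)$. Li et al. (2026) carry the moment equations further and identify the second-order bias. Under weak assumptions, Li and Wu (2026) obtain the covariance with remainder $o(\gamma)$.

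**Gradient flow.** The second route solves the Poisson equation $\nabla u^\top\nabla F=\varphi-\varphi(\theta_*)$ exactly, by integrating along the gradient flow. It then needs estimates on the derivatives of that flow. Allmeier and Gast (2024) develop a discrete-time version on a compact parameter set, allowing Markovian noise.

**What is borrowed.** We use the Poisson equation of the second route, and its device of reusing a first-order estimate to get a second-order one. Both come from weak error analysis in the style of Talay and Tubaro (1990). Solving such an equation degree by degree goes back to Lyapunov (1892), and polynomial correctors also appear in Yano (2026). The moment bound is of a standard type (Dieuleveut et al., 2020, Lemma 13), as is the passage from a drift inequality to a stationary bound (Meyn and Tweedie, 1993; Glynn and Zeevi, 2008).

**What is simpler.** We solve the Poisson equation only to third order, which amounts to inverting a triangular matrix. This replaces both the moment equations and the flow estimates. No moment above order four and no ergodicity result is needed, and none of the results above is used in the proof.

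### 4.2 AVERAGING PREDICTIONS

Write $a_k=a^{(k)}(\eta_*(x))$, and set
$$H=\nabla^2F(\theta_*)=\mathbb E[a_2\Phi\Phi^\top],\qquad \Sigma=S(\theta_*)=\mathbb E[(\mu_*-y)^2\Phi\Phi^\top].$$
Let $C$ be the solution of $HC+CH=\Sigma$. In an eigenbasis of $H$, with eigenvalues $\lambda_i>0$, it is $C_{ij}=\Sigma_{ij}/(\lambda_i+\lambda_j)$. Define
$$s(x)=\frac{a_3}{2a_2}\,\Phi^\top C\Phi,\qquad r(x)=s(x)-\Phi^\top H^{-1}\mathbb E[a_2s\,\Phi].$$
Thus $r$ is the residual of the least-squares regression of $s$ on $\Phi$, with weight $a_2$.

**Proposition 1** (Babichev and Bach, 2018). *Assume (A1)–(A3), and let $\gamma\to0$.*

- *If the data are well-specified, that is, $p(y|x)=q(y|x,\theta_*)$, then*
$$\bar{\bar A}(\gamma)=\gamma^2\bar{\bar B}^{\rm well}+O(\gamma^3),\qquad \bar{\bar B}^{\rm well}=\tfrac12\,\mathbb E[a_2r^2].$$
*This constant is strictly positive unless $\|\Phi\|^2a_3/a_2$ is almost surely a linear function of $\Phi$, in which case it is zero.*
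- *For arbitrary data,*
$$\bar{\bar A}(\gamma)=\gamma\bar{\bar B}^{\rm mis}+O(\gamma^2),\qquad \bar{\bar B}^{\rm mis}=\mathbb E[(\mu_*-y)\,s].$$
*This constant is positive for some distributions and negative for others.*

The original statement calls $\bar{\bar B}^{\rm well}$ positive without exception. Read as strict positivity, this is false for least-squares, so the exception above cannot be dropped. The original paper refers to its supplement for explicit formulas, and we claim no novelty for the values of the constants.

The expansions are proved in Appendix A, and the claim about signs in the next section.

## 5 EXAMPLES

**Least-squares.** Let $a(t)=t^2/2$. Stationarity gives $\mathbb E_\pi\nabla F=0$, which here means $\mathbb E_\pi\theta=\theta_*$. Hence $\bar{\bar\mu}_\gamma=\mu_*$, and $\bar{\bar A}$ vanishes identically.

**Both signs.** Let $a(t)=t^2/2+\log(1+e^t)$. This is the family of sums of a unit-variance Gaussian and an independent Bernoulli variable. Let $\Phi(x)=x$ be uniform on $\{1,2\}$ and let $\theta_*=\log2$. Draw $y^0$ from $q(\cdot|x,\theta_*)$ and set
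$$y=y^0+\varepsilon\,e(x),\qquad e(1)=2,\quad e(2)=-1.$$
Since $\mathbb E[e\,\Phi]=0$, the minimizer of $F$ is $\theta_*$ for every $\varepsilon$. Moreover $1\le a''\le5/4$, all higher derivatives of $a$ are bounded, and $y$ has moments of all orders. So (A1)–(A3) hold, as do the remaining assumptions of Dieuleveut et al. (2020).

The ratio $a'''/a''$ equals $-2/33$ at $\log2$ and $-12/145$ at $\log4$. With $C=\Sigma/(2H)>0$, this gives
$$\kappa:=2s(1)-s(2)=\Big(\frac{24}{145}-\frac2{33}\Big)C>0,\qquad \bar{\bar B}^{\rm mis}=-\varepsilon\,\mathbb E[e\,s]=-\frac{\varepsilon\kappa}2.$$
For small $\gamma$, averaging predictions therefore beats the best linear model if $\varepsilon>0$, and loses to it if $\varepsilon<0$. If $\varepsilon=0$, the data are well-specified and $s(2)\ne2s(1)$, so $\bar{\bar B}^{\rm well}>0$.

**Logistic regression.** Here (A1) fails. By Appendix B, the expansions still hold when $\Phi$ is bounded, $\mathbb E\Phi\Phi^\top$ is invertible and $F$ has a minimizer. In this case $a_3/a_2=1-2\mu_*$.

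## 6 CONCLUSION

Up to $O(\gamma^2)$, the stationary mean of a smooth function of at most cubic growth can be computed by testing the recursion against a cubic polynomial. For generalized linear models, both regimes of Proposition 1 then follow from one expansion of the risk. Our constants depend on the dimension, so the argument does not address the kernel setting also discussed by Babichev and Bach.

## SUPPLEMENTARY MATERIAL

## A PROOF OF PROPOSITION 1

Throughout, $\gamma\le1$ is small enough, and functions of $\theta$ are viewed as functions of $\delta$. The constants $K,K'$, and those hidden in $O(\cdot)$, do not depend on $\gamma$, $\pi_\gamma$, $\delta$ or $x$.

### A.1 ONE MOMENT BOUND

**Lemma 1.** *A stationary distribution exists, and every stationary distribution satisfies $\mathbb E_\pi\|\delta\|^4=O(\gamma^2)$.*

*Proof.* Let $V(\delta)=\|\delta\|^4$, and write $PV(\delta)=\mathbb E V(\delta-\gamma g)$ for the transition operator. The Hessian of $V$ at a point $z$ has norm $12\|z\|^2$, so Taylor's formula gives
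$$PV-V\le-4\gamma\|\delta\|^2\,\delta^\top\nabla F+12\gamma^2\|\delta\|^2\,\mathbb E\|g\|^2+12\gamma^4\,\mathbb E\|g\|^4.\tag{2}$$
By (A1), (A3) and Eq. (1), the right-hand side is at most
$$-4m\gamma\|\delta\|^4+K\big(\gamma^2\|\delta\|^4+\gamma^2\|\delta\|^2+\gamma^4\big).$$
Since $K\gamma\|\delta\|^2\le m\|\delta\|^4+K^2\gamma^2/(4m)$, for $K\gamma\le2m$ we obtain
$$V-PV\ge m\gamma\|\delta\|^4-K'\gamma^3.\tag{3}$$

Let $\pi_\gamma$ be stationary and put $V_N=\min(V,N)$. Then $PV_N\le\min(PV,N)\le V_N+K'\gamma^3$. The functions $V_N-PV_N$ are therefore bounded below uniformly in $N$. They have mean zero and converge pointwise to $V-PV$. Fatou's lemma gives $\mathbb E_\pi[V-PV]\le0$, and Eq. (3) gives the bound.

For existence, sum Eq. (3) along the chain started at $\theta_*$. The time averages of its laws have bounded fourth moments, so they are tight. Since $P$ preserves bounded continuous functions, any limit point is stationary. ∎

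From now on we use only the following consequence of the bound:
$$\mathbb E_\pi w=O(\gamma^2),\qquad w(\delta)=\min\big(\|\delta\|^3,\|\delta\|^4\big).\tag{4}$$
In particular $\mathbb E_\pi\|\delta\|^3=O(1)$, and hence $\mathbb E_\pi\|g\|^3=O(1)$ by Eq. (1).

### A.2 ONE IDENTITY, USED TWICE

Call $\varphi$ a *test function* if it is infinitely differentiable and $|\varphi(\delta)|\le K(1+\|\delta\|^3)$ for some $K$.

**Lemma 2.** *For every test function $\varphi$, there is a number $c(\varphi)$ such that*
$$\mathbb E_\pi\varphi=\varphi(0)+\gamma\,c(\varphi)+O(\gamma^2).$$
*If $\nabla\varphi(0)=0$, then $c(\varphi)=\frac12\operatorname{tr}\big(C\,\nabla^2\varphi(0)\big)$.*

*Proof.* **Choice of $u$.** Let $\mathcal P$ be the space of polynomials of degree at most three without constant term. For $u\in\mathcal P$, let $Tu\in\mathcal P$ be the third-order Taylor polynomial of $\nabla u^\top\nabla F$ at $\delta=0$. We have $\nabla F=H\delta+O(\|\delta\|^2)$, so in an eigenbasis of $H$ each monomial satisfies
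$$T\delta^\alpha=\Big(\sum_i\alpha_i\lambda_i\Big)\delta^\alpha+\text{terms of higher degree}.$$
Thus $T$ is triangular with positive diagonal, hence invertible. Choose $u$ such that $Tu$ is the third-order Taylor polynomial of $\varphi-\varphi(0)$. Then $\varphi-\varphi(0)-\nabla u^\top\nabla F$ is $O(\|\delta\|^4)$ near zero and has at most cubic growth, so
$$\varphi=\varphi(0)+\nabla u^\top\nabla F+O(w).\tag{5}$$

**Stationarity.** Let $u_3$ be the homogeneous part of degree three of $u$. We have exactly
$$u(\delta-\gamma g)=u(\delta)-\gamma\,\nabla u(\delta)^\top g+\frac{\gamma^2}2\,g^\top\nabla^2u(\delta)\,g-\gamma^3u_3(g).$$
All terms are integrable, and $u(\delta-\gamma g)$ and $u(\delta)$ have the same mean. Hence
$$\mathbb E_\pi[\nabla u^\top\nabla F]=\gamma\,\mathbb E_\pi\psi+O(\gamma^2),\qquad\psi=\tfrac12\operatorname{tr}(S\,\nabla^2u).$$
With Eqs. (4) and (5), this is our identity:
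$$\mathbb E_\pi\varphi=\varphi(0)+\gamma\,\mathbb E_\pi\psi+O(\gamma^2).\tag{6}$$

**Two applications.** The function $\psi$ is itself a test function, because $\nabla^2u$ is affine and $S$ has at most quadratic growth. So $\mathbb E_\pi\psi=O(1)$, and Eq. (6) shows that *every* test function has mean equal to its value at zero plus $O(\gamma)$. Applied to $\psi$, this gives $\mathbb E_\pi\psi=\psi(0)+O(\gamma)$. Substituting in Eq. (6) proves the expansion, with
$$c(\varphi)=\psi(0)=\tfrac12\operatorname{tr}(\Sigma U),\qquad U=\nabla^2u(0).$$

If $\nabla\varphi(0)=0$, the terms of degree one in Eq. (5) give $\nabla u(0)=0$. The terms of degree two then give $UH+HU=\nabla^2\varphi(0)$. Therefore
$$\operatorname{tr}(\Sigma U)=\operatorname{tr}\big((HC+CH)U\big)=\operatorname{tr}\big(C\,\nabla^2\varphi(0)\big).\qquad∎$$

### A.3 FROM PREDICTIONS TO RISK

**Predictions.** Since $\eta_*$ is bounded and $a'$ is Lipschitz, uniformly in $t\in\mathbb R$,
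$$a'(\eta_*+t)=\mu_*+a_2t+\tfrac12a_3t^2+\tfrac16a_4t^3+O\big(\min(|t|^3,t^4)\big).$$
Put $t=\Phi^\top\delta$, so that the remainder is $O(\|\Phi\|w)$, and integrate against $\pi_\gamma$. Apply Lemma 2 to the finitely many monomials in $\delta$ that appear. Their constants $c$ form some vector $b$ in degree one, form the matrix $C$ in degree two, and vanish in degree three. Hence
$$\bar{\bar\mu}_\gamma=\mu_*+\gamma\,a_2\,(b^\top\Phi+s)+O(\gamma^2\|\Phi\|).\tag{7}$$

To identify $b$, we use the orthogonality relation of Babichev and Bach. Stationarity of the mean gives $\mathbb E_\pi g=0$, and subtracting $\mathbb Eg_*=0$ gives $\mathbb E[(\bar{\bar\mu}_\gamma-\mu_*)\Phi]=0$. Insert Eq. (7), divide by $\gamma$ and let $\gamma\to0$. This yields $Hb+\mathbb E[a_2s\,\Phi]=0$, that is, $b^\top\Phi+s=r$.

**Risk.** The values of $\mu_*$ lie in a compact subset of the open interval $a'(\mathbb R)$, on which $(a')^{-1}$ is smooth. Also $r=O(\|\Phi\|)$. So Eq. (7) gives
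$$h:=(a')^{-1}(\bar{\bar\mu}_\gamma)-\eta_*=\gamma r+O(\gamma^2\|\Phi\|).$$
Expanding $a$ around $\eta_*$, we get
$$\bar{\bar A}(\gamma)=\mathbb E\big[a(\eta_*+h)-a(\eta_*)-yh\big]=\mathbb E[(\mu_*-y)h]+\frac{\gamma^2}2\,\mathbb E[a_2r^2]+O(\gamma^3).\tag{8}$$

**General data.** Since $\mathbb E\big[|\mu_*-y|\,\|\Phi\|\big]=\mathbb E\|g_*\|<\infty$, the first term on the right of Eq. (8) is $\gamma\,\mathbb E[(\mu_*-y)r]+O(\gamma^2)$. We may replace $r$ by $s$, because $r-s$ is linear in $\Phi$ and $\mathbb Eg_*=0$. This is the second expansion.

**Well-specified data.** Here $\mathbb E[y|x]=\mu_*$, so the first term on the right of Eq. (8) vanishes. This is the first expansion. In addition $\operatorname{Var}(y|x)=a_2$, so $\Sigma=H$, $C=I/2$ and $s=\|\Phi\|^2a_3/(4a_2)$. Since $a_2>0$, the constant $\frac12\mathbb E[a_2r^2]$ is zero exactly when $r=0$ almost surely, that is, when $s$ is almost surely linear in $\Phi$. ∎

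## B WITHOUT STRONG CONVEXITY

This appendix is not needed for Proposition 1.

**Proposition 2.** *The conclusions of Proposition 1 hold if (A1) is replaced by the assumption that $F$ has a minimizer $\theta_*$ and $\mathbb E\Phi\Phi^\top$ is invertible.*

*Proof.* Since $a''>0$, the Hessian of $F$ is positive definite everywhere, and in particular so is $H$. It therefore suffices to recover the existence of $\pi_\gamma$ and Eq. (4).

Let $W=\|\delta\|^2\,\delta^\top\nabla F$. By compactness, there is $c_0>0$ such that $\delta^\top\nabla F\ge c_0\|\delta\|^2$ for $\|\delta\|\le1$. Convexity along rays gives $\delta^\top\nabla F\ge c_0\|\delta\|$ for $\|\delta\|\ge1$. Hence $W\ge c_0w$.

Put $\Delta=g-g_*$. Co-coercivity gives $\|\Delta\|^2\le L\,\delta^\top\Delta$, and also $\|\Delta\|\le L\|\delta\|$. Thus $\|\delta\|^2\,\mathbb E\|\Delta\|^2\le LW$ and $\mathbb E\|\Delta\|^4\le L^3W$, and Eq. (2) yields
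$$PV-V\le-4\gamma W+K\big(\gamma^2W+\gamma^2\|\delta\|^2+\gamma^4\big).$$
Take $K\gamma\le\min(2,c_0)$. Treating $\|\delta\|\le1$ and $\|\delta\|>1$ separately shows that $K\gamma\|\delta\|^2\le c_0w+K^2\gamma^2/(4c_0)$. Therefore
$$V-PV\ge c_0\gamma\,w-K'\gamma^3.$$
The last two paragraphs of the proof of Lemma 1 now apply with $w$ in place of $\|\delta\|^4$. ∎

## References

S. Allmeier and N. Gast. Computing the bias of constant-step stochastic approximation with Markovian noise. In *Advances in Neural Information Processing Systems*, 2024. arXiv:2405.14285.

D. Babichev and F. Bach. Constant step size stochastic gradient descent for probabilistic modeling. In *Uncertainty in Artificial Intelligence*, 2018. arXiv:1804.05567.

F. Bach and E. Moulines. Non-strongly-convex smooth stochastic approximation with convergence rate $O(1/n)$. In *Advances in Neural Information Processing Systems*, 2013.

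A. Dieuleveut, A. Durmus, and F. Bach. Bridging the gap between constant step size stochastic gradient descent and Markov chains. *Annals of Statistics*, 48(3):1348–1382, 2020. arXiv:1707.06386.

P. W. Glynn and A. Zeevi. Bounding stationary expectations of Markov processes. In *Markov Processes and Related Topics*, IMS Collections 4, 2008.

J. Li, Z. Lou, S. Richter, and W. B. Wu. Stochastic gradient descent: a nonlinear time series perspective. arXiv:2610.20894, 2026.

X. Li and W. B. Wu. Moment-accurate Gaussian mixtures for constant-step stochastic approximation. arXiv:2610.05595, 2026.

A. M. Lyapunov. *The General Problem of the Stability of Motion*. 1892. English translation, Taylor & Francis, 1992.

S. P. Meyn and R. L. Tweedie. *Markov Chains and Stochastic Stability*. Springer, 1993.

M. Sheshukova, D. Belomestny, A. Durmus, E. Moulines, A. Naumov, and S. Samsonov. Nonasymptotic analysis of stochastic gradient descent with the Richardson–Romberg extrapolation. arXiv:2410.05106, 2024.

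D. Talay and L. Tubaro. Expansion of the global error for numerical schemes solving stochastic differential equations. *Stochastic Analysis and Applications*, 8(4):483–509, 1990.

S. Yano. Invariant measures as estimators: second-order stochastic expansions and bias reduction. arXiv:2609.39355, 2026.
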